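# Connected Medians Beyond Trees: The Price of an Exact Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Budget Constrained Connected Median Problem asks for a cheapest subtree of a graph whose total distance from all vertices is at most a given budget. Konjevod, Krumke and Marathe gave a fully polynomial approximation scheme on trees. We determine how far this result extends to graphs of treewidth $w$.

Unless FPT = W[1], no algorithm that respects the budget achieves cost ratio $1+\epsilon$ in time $f(w,\epsilon)$ times a fixed polynomial. This holds even with a single weight function on bipartite graphs with one side of size $w$. We give schemes whose running time has exponent $O(\min\{w,1/\epsilon\})$. This order is optimal if finding $k$-cliques requires exponent $\Omega(k)$.

If each vertex has its own distance bound, the problem becomes much harder. On graphs of vertex cover number $w$, ratio $2+\eta$ is attainable for every fixed $\eta>0$ in time $2^{2^{O(w)}}$ times a polynomial. Unless FPT = W[1], no constant ratio below 2 is attainable with any dependence on $w$, and no constant ratio at all with dependence $2^{2^{o(w)}}$.

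## 1. Introduction and Overview

A backbone network should be cheap to build and close to its users. Konjevod, Krumke and Marathe [12] modeled this conflict by the *Budget Constrained Connected Median Problem* (BCCMED), in which construction cost is minimized subject to a bound on the total service distance.

Their results concern two extremes. On trees, the problem is weakly NP-hard and has a fully polynomial approximation scheme (FPAS) that respects the budget. On general graphs it is at least as hard as set cover, and their algorithm exceeds the budget by a factor $1+\epsilon$. Both of their hardness proofs use bipartite graphs in which construction cost and service distance coincide. In the first proof one side is a single vertex, and in the second both sides are large.

We study the range in between. Bipartite graphs with one small side already obstruct the FPAS, and the obstruction comes from the exact budget. Our algorithms limit how much this obstruction can cost on any graph of bounded treewidth.

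Section 2 gives the definitions, and Section 3 states the results and discusses earlier work. Section 4 proves the lower bound, and Section 5 gives the approximation schemes. Section 6 treats individual distance bounds.

## 2. Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices with nonnegative integer edge weights $c$ and $d$, written in binary. We write $c(u,v)$ and $d(u,v)$ for the two shortest-path distances, and $d(u,T)$ for the distance from $u$ to the nearest vertex of $T$. A single vertex counts as a tree. The encoding length of an instance is $|I|$.

**Definition 1 (BCCMED).** Given $G,c,d$ and an integer $B$, minimize the total edge cost $c(T)$ over all subtrees $T$ with
$$\operatorname{median}(T):=\sum_{u\in V}d(u,T)\le B.$$
The optimal cost is denoted by OPT.

**Definition 2 (Performance).** An algorithm has *performance* $(\alpha,\beta)$ if it returns a tree $T$ with $\operatorname{median}(T)\le\alpha B$ and $c(T)\le\beta\,\mathrm{OPT}$. Running times are stated separately.

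The parameter $w\ge2$ bounds the treewidth or, where we say so, the vertex cover number. A bipartite graph with a side of size $w$ has both at most $w$. Accuracy parameters $\epsilon,\delta,\eta$ are rationals in $(0,1]$. Functions called $f$ are computable, and the constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

CLIQUE, parameterized by the clique size $k$, is W[1]-complete. Let $\kappa(k)$ be the infimum of all $a$ such that, for this fixed $k$, a $k$-clique in an $N$-vertex graph can be detected in time $O(N^a)$. Let $e(w,\epsilon)$ be the infimum of all $a\ge1$ such that performance $(1,1+\epsilon)$ can be achieved in time $O(|I|^a)$ on graphs of treewidth at most $w$.

Refutations of the Exponential Time Hypothesis have recently been announced (see [19]), and we do not use that hypothesis.

## 3. Summary of Results and Related Work

We prove the following lower bounds for BCCMED. They hold for $c=d$ and polynomially bounded weights on bipartite graphs with a side of size $w$.

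1. Unless FPT = W[1], performance $(1,1+\epsilon)$ is impossible in time $f(w,\epsilon)|I|^{O(1)}$. In particular, there is no FPAS whose exponent is independent of $w$.
2. If $w\ge2k+1$ and $\epsilon\le1/(k+1)$, where $k\ge2$, then $e(w,\epsilon)\ge\kappa(k)/2$.

On graphs of treewidth at most $w$, with arbitrary $c$ and $d$, we obtain three algorithms.

| Performance | Running time |
|---|---|
| $(1,\,1+\epsilon)$ | $n^{O(w)}(\lvert I\rvert/\epsilon)^{O(1)}$ |
| $(1+\delta,\,1+\epsilon)$ | $(w/\delta)^{O(w)}(\lvert I\rvert/\epsilon)^{O(1)}$ |
| $(1,\,1+1/s+\eta)$, integer $s\ge1$ | $(w/\eta)^{O(w)}\,n^s\,\lvert I\rvert^{O(1)}$ |

The first two combine known techniques. The third is the main algorithmic result. It shows that in time $f(w)|I|^{O(1)}$ one can respect the budget and achieve *any fixed* ratio above 1, so the lower bound cannot be strengthened to a constant gap. The first and third give
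$$e(w,\epsilon)\le\min\{O(w),\ 1/\epsilon+O(1)\}.$$
Hence $e(w,\epsilon)=\Theta(\min\{w,1/\epsilon\})$ if $\kappa(k)=\Omega(k)$. This last conclusion needs that quantitative assumption; we do not derive it from FPT ≠ W[1].

There is also a consequence for $k$-median with prescribed candidate centers. Finding the optimal cost is W[1]-hard with parameter $k+w$, but matching it with $k+1$ centers is fixed-parameter tractable (Corollary 10).

### 3.1. Relationship to the service-constrained tree problem

The general algorithm of [12] first assigns a radius to every vertex and then seeks a cheap tree that comes within each radius. With arbitrary radii, this second task is the service-constrained tree problem of Marathe, Ravi and Sundaram [17].

Our third algorithm has no counterpart for that problem unless FPT = W[1]. Under this assumption, Section 6 shows that with the vertex cover number as parameter, the approximation threshold is 2. It also shows that doubly exponential parameter dependence is both necessary and sufficient for a constant ratio.

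### 3.2. Related work

Tamir [22] gave approximation schemes for tree-shaped facilities on trees. Marathe et al. [18] gave schemes for other bicriteria problems on graphs of bounded treewidth. The $n^{O(w)}$ dynamic program for $k$-median is folklore (see [4]). On general graphs BCCMED contains group Steiner tree, for which [9] proves nearly squared-logarithmic hardness and [2] gives a squared-logarithmic approximation. We know of no previous lower bound for BCCMED on graphs of bounded treewidth beyond weak NP-hardness.

The closest work is by Katsikarelis, Lampis and Paschos [11]. They prove that weighted $(k,r)$-center is W[1]-hard with parameter vertex cover number plus $k$. They also give a parameterized scheme that exceeds the radius by a factor $1+\epsilon$, using the rounding method of Lampis [14]. Our second algorithm follows that approach, and we use the familiar device of encoding a choice by two complementary distances. A radius constraint can test each client separately, whereas our reduction for BCCMED must work with one sum. Lower bounds for exact $k$-median in Euclidean space of fixed dimension appear in [5].

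Section 6 combines the orders of Hajnal and Spencer [21] with the use of codes in parameterized set cover reductions [10, 15]. Its algorithm uses a weak form of the box-covering theorem of Bárány and Lehel [1]. Doubly exponential lower bounds for exact problems in NP were derived from the Exponential Time Hypothesis in [8]. Molter [20] derives other running-time lower bounds from FPT ≠ W[1].

## 4. Hardness Results

**Theorem 3.** *Given a graph $H$ on $N\ge3$ vertices and an integer $k$ with $2\le k\le N$, one can construct in time $k^{O(1)}N^2\log^{O(1)}N$ an instance of BCCMED with the following properties.*

1. *The graph is bipartite, has $O(k^2N^2)$ vertices and edges, and has a side of size $2k+1$. The weights satisfy $c=d$ and are polynomially bounded.*
2. *If $H$ has a $k$-clique, then $\bigl(1+\frac1{k+1}\bigr)\mathrm{OPT}<X$. Otherwise $\mathrm{OPT}\ge X$. The construction also outputs the number $X$.*

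*Proof.* The idea is to hide the adjacency test inside a concave function, which a sum of distances can express, and then to cancel the concave part.

**Labels.** Let $V(H)=\{0,\dots,N-1\}$, choose a prime $P\in[N,2N]$, and put $M=4N^2$. The labels
$$\ell(v)=2Pv+(v^2\bmod P)$$
lie in $[0,M]$. The differences $\ell(u)-\ell(v)$ for ordered pairs $u\ne v$ are all distinct, by Erdős and Turán [7].

Define $\psi(z)=0$ if $z=\ell(u)-\ell(v)$ for some adjacent $u,v$, and $\psi(z)=1$ otherwise. Then $\psi(\ell(u)-\ell(v))=0$ exactly when $u$ and $v$ are adjacent. For integers $|\tau|<M$ let
$$\mu_\tau=2-\bigl(\psi(\tau+1)-2\psi(\tau)+\psi(\tau-1)\bigr)\in\{0,\dots,4\}.$$

**The graph.** The numbers $b(i,v)\ge0$, $\Lambda$ and $X$ are fixed below. The small side consists of a root $r$ and *portals* $p_i,\bar p_i$ for $1\le i\le k$. The other side has three kinds of vertices.

- For each $i$ and each $v\in V(H)$ there is an *item* $(i,v)$. It is joined to $r$ with weight $\Lambda+b(i,v)$, to $p_i$ with weight $X+\ell(v)$, and to $\bar p_i$ with weight $X+M-\ell(v)$. The items with first coordinate $i$ form *list* $i$.
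- For each $i<j$ and $|\tau|<M$ there are $\mu_\tau+2$ *testers*. All are joined to $p_i$ with weight $X+M$. Each has a second edge of weight $X+M+\tau$. This edge goes to $p_j$ for $\mu_\tau$ of them and to $\bar p_j$ for the other two.
- Let $n_1$ count all vertices defined so far. There are $4n_1$ *pendant vertices*, joined to $r$ with weight $X$.

With $b^*=\max b(i,v)$, put
$$\Lambda=2Mn_1+(k+1)^2b^*+1,\qquad X=(k+1)\Lambda .$$
Root–item edges have weight less than $X$, and all other edges have weight at least $X$.

**Canonical trees.** A *canonical* tree consists of $r$ and one item $(i,v_i)$ from each list. Write $\alpha_i=\ell(v_i)$. The portals $p_i$ and $\bar p_i$ are at distances $X+\alpha_i$ and $X+M-\alpha_i$ from this tree, since every other route has length at least $X+\Lambda$. Their total contribution to the service distance is therefore constant. Here "constant" means independent of $v_1,\dots,v_k$.

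Up to a constant, the testers for $i<j$ contribute
$$\sum_\tau\mu_\tau\min\{\alpha_i,\alpha_j+\tau\}+\sum_\tau2\min\{\alpha_i,M-\alpha_j+\tau\}.\tag{1}$$
The second difference of $z\mapsto\min\{z,\tau\}$ is $-1$ at $z=\tau$ and zero elsewhere. Comparing second differences on the integers of $[-M,M]$ gives
$$\sum_\tau\mu_\tau\min\{z,\tau\}=\psi(z)-z^2+\text{affine},\qquad \sum_\tau2\min\{z,\tau\}=-z^2+\text{affine}.$$
Apply the first identity with $z=\alpha_i-\alpha_j$ and the second with $z=\alpha_i+\alpha_j-M$. The products $\alpha_i\alpha_j$ cancel, and (1) becomes
$$\psi(\alpha_i-\alpha_j)-2\alpha_i^2-2\alpha_j^2+\text{an affine function of }(\alpha_i,\alpha_j).$$
Up to a constant, all testers together therefore contribute
$$\sum_{i<j}\psi(\alpha_i-\alpha_j)+\sum_i g_i(\alpha_i),\qquad g_i(\alpha)=-2(k-1)\alpha^2+a_i\alpha.$$
The integers $a_i$ have absolute value $O(kM)$ and can be computed from $\psi$. They do not depend on $b$, $\Lambda$ or $X$. We now define
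$$b(i,v)=g_i(\ell(v))-\min_u g_i(\ell(u)).$$

An item outside the tree is served by its root edge. The items thus contribute a constant minus $\sum_i g_i(\alpha_i)$. The pendant vertices contribute a constant. Consequently there is an integer $B$ such that every canonical tree satisfies
$$\operatorname{median}(T)=B+\sum_{i<j}\psi(\alpha_i-\alpha_j).\tag{2}$$
We compute $B$ from one arbitrary canonical tree $T_0$ and use it as the budget. Note that $0\le B\le\operatorname{median}(T_0)$.

**Completeness.** A $k$-clique gives a feasible canonical tree of cost at most $k(\Lambda+b^*)$. Since $k(k+2)b^*<\Lambda$,
$$\Bigl(1+\frac1{k+1}\Bigr)k(\Lambda+b^*)<(k+1)\Lambda=X.$$

**Soundness.** Let $T$ be feasible with $c(T)<X$. It can use only root–item edges.

Suppose $T$ is a single portal, tester or pendant vertex. Then at least $4n_1-1$ pendant vertices are at distance at least $2X$. This is infeasible, because $\operatorname{median}(T_0)\le4n_1X+3n_1X$. If $T$ is a single item, we add $r$. We may therefore assume that $T$ consists of $r$ and at most $k$ items.

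Suppose $T$ misses list $i$, and compare it with $T_0$.

- Every portal is at distance at least $X$ from $T$, and at most $X+M$ from $T_0$. Moreover, $d(p_i,T)\ge X+\Lambda$.
- Every tester is at distance at least $2X$ from $T$, and at most $2X+2M$ from $T_0$.
- The items contribute at most $kb^*$ less for $T$ than for $T_0$.

Hence
$$\operatorname{median}(T)-\operatorname{median}(T_0)\ge\Lambda-2Mn_1-kb^*>0,$$
which contradicts feasibility. So $T$ is canonical, and by (2) its items form a $k$-clique. ∎

**Corollary 4.** *The following hold even for $c=d$ and polynomially bounded weights on bipartite graphs with a side of size $w$.*

1. *Unless FPT = W[1], performance $(1,1+\epsilon)$ is impossible in time $f(w,\epsilon)|I|^{O(1)}$, and performance $(1+\delta,1+\epsilon)$ is impossible in time $f(w,\epsilon)(|I|/\delta)^{O(1)}$.*
2. *If $k\ge2$, $w\ge2k+1$ and $\epsilon\le1/(k+1)$, then $e(w,\epsilon)\ge\kappa(k)/2$.*

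*Proof.* On the instance of Theorem 3, an algorithm with performance $(1,1+\frac1{k+1})$ returns a tree of cost less than $X$ exactly when $H$ has a $k$-clique. Service distances are integers, so a violation $\delta=1/(B+1)$ changes nothing, and this $1/\delta$ is polynomially bounded. For fixed $k$, both the construction time and $|I|$ are $N^{2+o(1)}$. ∎

## 5. Approximation Schemes on Graphs of Bounded Treewidth

We first show how to optimize when distances at separators are rounded up to short lists. We then choose lists for which a small addition to the tree repays the entire rounding error.

We try every vertex as a root $r$ that the tree must contain. In time $2^{O(w)}n^{O(1)}$ one can compute a tree decomposition of width at most $2w+1$ [13]. It can be made rooted and binary, with $h=O(\log n)$ levels and width at most $6w+5$ [3]. Add $r$ to every bag, and let $W=O(w)$ bound the bag size.

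For a node $t$, let $X_t$ be its bag and $V_t$ the union of the bags in its subtree. The *home* of a vertex is the highest node whose bag contains it. Let $U_t$ be the set of vertices whose home is in the subtree of $t$. Assign each edge to one node whose bag contains both ends, and let $E_t$ be the set of edges assigned within the subtree of $t$. Every edge at a vertex of $V_t\setminus X_t$ lies in $E_t$.

We repeatedly use the separation property: if $x\in X_{t'}$, $x'\in X_{t''}$, and $t$ lies on the path from $t'$ to $t''$, then
$$d(x,x')=\min_{p\in X_t}\bigl(d(x,p)+d(p,x')\bigr).\tag{3}$$

A *hub* is a pair $a=(t,p)$ with $p\in X_t$. For a tree $T$ put $e_a(T)=d(p,V(T)\cap U_t)$. Apply (3) at the lowest common ancestor of the homes of $u$ and of its nearest tree vertex. This gives
$$d(u,T)=\min\{d(u,p)+e_a(T): a=(t,p),\ u\in U_t\}.\tag{4}$$

Suppose each hub has a list $Y_a$ of integers. Let $y_a(T)$ be the least element of $Y_a\cup\{\infty\}$ that is at least $e_a(T)$. Define $\operatorname{median}_Y(T)$ by replacing $e_a$ with $y_a$ in (4) and summing over $u$. Then $\operatorname{median}(T)\le\operatorname{median}_Y(T)$.

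**Lemma 5.** *Given $L\ge0$, $\eta$, and lists of at most $\lambda$ integers of polynomial bit length, one can find in time $(Wh\lambda)^{O(W)}(|I|/\eta)^{O(1)}$ a tree $T\ni r$ with $c(T)\le(1+\eta)L$ and*
$$\operatorname{median}(T)\le\min\{\operatorname{median}_Y(T'): r\in T',\ c(T')\le L\}.$$

*Proof.* Use the scaled costs $c'(e)=\lfloor nc(e)/(\eta L)\rfloor$. Every tree with $c\le L$ has $c'\le n/\eta$, and every tree with $c'\le n/\eta$ has $c\le(1+\eta)L$. If $L=0$, allow only edges of cost zero instead. It suffices to minimize $\operatorname{median}_Y$ subject to the scaled bound.

A *partial solution* at $t$ is a forest $(S,F)$ with $r\in S\subseteq V_t$ and $F\subseteq E_t$, all of whose components meet $X_t$. Its *signature* records:

- the set $S\cap X_t$ and its partition into components;
- the cost $c'(F)\le n/\eta$;
- an *export vector*, whose entry for each hub $a=(t',q)$ at $t$ or an ancestor of $t$ is $d(q,S\cap U_t)$ rounded up in $Y_a\cup\{\infty\}$.

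Few export vectors occur. By (3), the entry for $a$ is at most $y\in Y_a$ exactly when $d(p,S\cap U_t)\le y-d(q,p)$ for some $p\in X_t$. For each $p$ there are at most $Wh\lambda$ such thresholds. So there are at most $(Wh\lambda+1)^W$ export vectors.

Now choose values $y_a\in Y_a\cup\{\infty\}$ for the hubs $a=(t',q)$ at proper ancestors of $t$. The resulting *import vector* is
$$\iota(p)=\min_a\bigl(d(p,q)+y_a\bigr)\qquad(p\in X_t).$$
There are again at most $(Wh\lambda+1)^W$ such vectors. By (3), the contribution of $U_t$ to $\operatorname{median}_Y$ is determined by the partial solution and $\iota$.

Given $\iota$ and the values at the hubs of $t$, put
$$\iota^+(p)=\min\Bigl\{\iota(p),\ \min_{q\in X_t}\bigl(d(p,q)+y_{(t,q)}\bigr)\Bigr\}.$$
A vertex $u$ with home $t$ contributes $\iota^+(u)$. A child of $t$ has import vector $p'\mapsto\min_{p\in X_t}(d(p',p)+\iota^+(p))$. In particular, all import vectors can be listed from the top down.

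For each occurring signature and each import vector, store the least contribution of $U_t$. To compute the table at $t$, enumerate the children's signatures, the set $S\cap X_t$, and a forest of edges assigned to $t$. As in the usual Steiner tree recurrence, the partitions determine whether these form a partial solution.

The new export vector is the coordinatewise minimum of the children's vectors and the rounded distances to chosen vertices with home $t$. It contains the values $y_{(t,q)}$. Together with $\iota$, it therefore determines $\iota^+$ and the two table entries to be added to the contribution of the vertices with home $t$.

At the top node, take the best entry with one component and import vector $\infty$. The number of combinations is within the stated bound. ∎

For $\gamma\in(0,1]$ and $\Delta\ge0$ define the grid
$$\Theta(\gamma,\Delta)=\{0\}\cup\Bigl\{\bigl\lfloor\tfrac{\gamma\Delta}{n}(1+\gamma)^i\bigr\rfloor:0\le i\le\lceil\log_{1+\gamma}(2n/\gamma)\rceil\Bigr\}.$$
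It has $O(\gamma^{-1}\log(2n/\gamma))$ elements. For every integer $x\in[0,2\Delta]$ it contains an element $\theta$ with
$$x\le\theta\le(1+\gamma)x+\gamma\Delta/n.\tag{5}$$
In running times we absorb factors $(\log n)^{O(w)}$ into $w^{O(w)}n$, using $(\ln n)^j\le j!\,n$.

**Theorem 6.** *On graphs of treewidth at most $w$, performance $(1,1+\epsilon)$ is attainable in time $n^{O(w)}(|I|/\epsilon)^{O(1)}$. Performance $(1+\delta,1+\epsilon)$ is attainable in time $(w/\delta)^{O(w)}(|I|/\epsilon)^{O(1)}$.*

*Proof.* Put $\eta=\epsilon/3$. Trying zero and the powers of $1+\eta$, we find $L$ with $\mathrm{OPT}\le L\le(1+\eta)\mathrm{OPT}$. Apply Lemma 5 and keep the cheapest tree that meets the required service bound.

For the first claim use $Y_{(t,p)}=\{d(p,x):x\in V\}$, so that no rounding occurs. For the second use $Y_a=\Theta(\delta/2,B)$. By (4) and (5), an optimal tree has $\operatorname{median}_Y\le(1+\delta)B$. ∎

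The next lemma removes the violation. Each distance is rounded relative to the best distance obtainable by a cheap extension of the tree. A large rounding error then implies that some extension brings a large gain.

**Lemma 7.** *Given $R\subseteq V$, numbers $L,\rho\ge0$ and $\eta$, one can find in time $(w/\eta)^{O(w)}|I|^{O(1)}$ a tree $T\ni r$ of cost at most $(1+\eta)\bigl((1+\eta)L+\rho\bigr)$ with the following property. We have $\operatorname{median}(T)\le\operatorname{median}(T^*)$ for every tree $T^*$ such that*
$$r\in V(T^*)\subseteq R,\qquad c(T^*)\le L,\qquad c(x,T^*)\le\rho\ \text{ for all }x\in R.$$

*Proof.* Put $\gamma=\eta/(6Wh)$ and $\Xi=\{L2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. For a hub $a=(t,p)$, a vertex $q\in X_t$ and $\xi\in\Xi$, define
$$b(a,q,\xi)=\min\{d(p,z):z\in U_t\cap R,\ c(q,z)\le\xi\}.$$
Let $\Delta$ range over zero and the powers of two up to $n\sum_e d(e)$. For each $\Delta$, let $Y_a$ consist of all finite numbers $b(a,q,\xi)+\theta$ with $\theta\in\Theta(\gamma,\Delta)$. These lists have size $(w\eta^{-1}\log n)^{O(1)}$. Apply Lemma 5 with cost bound $(1+\eta)L+\rho$, and return the tree of least service distance over all $\Delta$.

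Fix $T^*$. It remains to find a value $\Delta$ and a tree $T'\ni r$ within this cost bound such that $\operatorname{median}_Y(T')\le\operatorname{median}(T^*)$.

**Possible extensions.** Assign every vertex to a hub that attains the minimum in (4) for $T^*$. Consider only the at most $n$ hubs that are used. For such a hub $a=(t,p)$, let $n_a$ be the number of vertices assigned to it. Write $e_a=e_a(T^*)$, and let $x_a\in V(T^*)\cap U_t$ attain this distance.

Follow the path of $T^*$ from $x_a$ toward $r$ until it first meets $X_t$, say at $q_a$. This segment uses only edges of $E_t$, so
$$c(q_a,x_a)\le C_t:=c(E(T^*)\cap E_t).$$
Let $\xi_a$ be the least element of $\Xi$ that is at least $C_t$. Then $\xi_a\le2C_t+L/n$.

Let $z_a$ attain $b_a:=b(a,q_a,\xi_a)$. Since $x_a$ is eligible in this minimum, $b_a\le e_a$. The cost $\pi_a=c(z_a,T^*)$ of connecting $z_a$ is at most $\min\{\xi_a,\rho\}$. Each edge belongs to at most $h$ sets $E_t$, and each node has at most $W$ hubs. Hence
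$$\sum_a\pi_a\le2WhL+L\le3WhL.\tag{6}$$

**Choosing extensions.** Put $g_a=n_a(e_a-b_a)$ and $\Gamma=\sum_a g_a$. Choose $\Delta$ with $\Delta\le\Gamma\le2\Delta$. Sort the hubs with $g_a>0$ by increasing $\pi_a/g_a$, and let $A$ be the shortest prefix with $\sum_{a\in A}g_a\ge2\gamma\Gamma$. If $\Gamma=0$, then $A$ is empty.

Without its last hub, the prefix has gain below $2\gamma\Gamma$. By the sorting, it then costs at most $2\gamma\sum_a\pi_a$. So (6) gives
$$\sum_{a\in A}\pi_a\le2\gamma\cdot3WhL+\rho=\eta L+\rho.$$
Connect the vertices $z_a$, $a\in A$, to $T^*$ by cheapest paths, and let $T'$ be a spanning tree of the union. It satisfies the cost bound.

**The gain repays the error.** For $a\in A$ we have $y_a(T')\le b_a$. For the other used hubs, $e_a-b_a\le\Gamma\le2\Delta$, so (5) gives
$$y_a(T')\le e_a+\gamma(e_a-b_a)+\gamma\Delta/n.$$
Keeping the assignment of vertices to hubs, we obtain
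$$\operatorname{median}_Y(T')\le\operatorname{median}(T^*)-\sum_{a\in A}g_a+\gamma\Gamma+\gamma\Delta\le\operatorname{median}(T^*).\qquad∎$$

**Lemma 8.** *A tree of cost at most $s\rho$ has a set of at most $s$ vertices such that each of its vertices is within $c$-distance $\rho$ of this set.*

*Proof.* For $s=1$ any vertex works. Otherwise root the tree and take a vertex $v$ farthest from the root along the tree. Select the highest ancestor $z$ of $v$ within tree distance $\rho$ of $v$. All descendants of $z$ are within distance $\rho$ of $z$. If $z$ is the root, we are done. Otherwise, deleting the subtree of $z$ and its parent edge removes cost greater than $\rho$, and induction applies. ∎

**Theorem 9.** *For every integer $s\ge1$, BCCMED on graphs of treewidth at most $w$ has an algorithm with performance $(1,1+1/s+\eta)$ and running time $(w/\eta)^{O(w)}n^s|I|^{O(1)}$.*

*Proof.* Guess $L$ with $\mathrm{OPT}\le L\le(1+\eta)\mathrm{OPT}$ and put $\rho=L/s$. Try every nonempty set $Z$ of at most $s$ vertices. Apply Lemma 7 with some $r\in Z$ and $R=\{x:c(x,Z)\le\rho\}$, and keep the cheapest feasible output.

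By Lemma 8, an optimal tree satisfies the hypotheses of Lemma 7 for one choice of $Z$. The corresponding output is feasible and costs at most $(1+\eta)^2(1+\eta+1/s)\mathrm{OPT}$. Dividing $\eta$ by a constant gives the claim. ∎

Taking $s=\lfloor1/\epsilon\rfloor+1$ and $\eta=\epsilon-1/s$ gives $e(w,\epsilon)\le1/\epsilon+O(1)$.

**Corollary 10.** *Consider $k$-median on an edge-weighted graph, where all vertices are clients and the centers must come from a given candidate set. Computing the optimal cost is W[1]-hard with parameter $k$ plus vertex cover number. On graphs of treewidth at most $w$, one can find in time $(wk)^{O(w)}|I|^{O(1)}$ at most $k+1$ centers whose cost is at most the optimum for $k$ centers.*

*Proof.* For hardness, use the graph of Theorem 3, with $r$ and the items as candidates and with $k+1$ centers. A choice that omits $r$ costs more than $\operatorname{median}(T_0)$ by at least
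$$4n_1\Lambda-\Lambda-(k+1)b^*-2Mn_1>0.$$
Choices that contain $r$ were analyzed in that proof. So cost at most $B$ is attainable exactly when $H$ has a $k$-clique.

For the algorithm, give the original edges $c$-cost $k+2$. Add a root joined to each candidate by an edge of $c$-cost 1 whose $d$-length exceeds the sum of all original lengths. Apply Lemma 7 with $R$ consisting of the root and the candidates, and with $L=k$, $\rho=1$ and $\eta=1/(4k)$. The output costs less than $k+2$, so it is a star with at most $k+1$ candidates. Its service distance is at most that of the star on $k$ optimal centers. ∎

## 6. Individual Service Bounds

In the *service-constrained tree problem*, each vertex has a bound $B_u$, and a tree is feasible if $d(u,T)\le B_u$ for all $u$. A $\beta$-approximation must satisfy every bound exactly. In this section $w$ bounds the vertex cover number. By $o(w)$ we mean $w/\omega(w)$ for a computable, nondecreasing and unbounded function $\omega\ge1$.

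We use the following result.

**Theorem 11 (Lin [16]).** *Fix $\gamma\in(0,1)$. Unless FPT = W[1], no algorithm with running time $f(k)N^{O(1)}$ distinguishes graphs with a $k$-clique from graphs whose cliques all have fewer than $\gamma k$ vertices.*

A *threshold system* consists of items, portals and demands. Some item–portal pairs have a *rank* in $\{1,\dots,Q\}$, and every portal occurs in such a pair. Each demand specifies *thresholds* in $\{1,\dots,Q\}$ at one or more portals. A set $J$ of items *meets* a demand if, at one of these portals, some item of $J$ has rank strictly below the threshold.

**Lemma 12.** *Given a threshold system with $w-1$ portals and an integer $h\ge1$, one can construct in polynomial time a service-constrained instance with $c=d$ on a bipartite graph with a side of size $w$. Its feasible trees of cost at most $hQ$ correspond to the sets $J$ of at most $h$ items that meet all demands. The tree corresponding to $J$ costs $Q|J|$.*

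*Proof.* Put $X=(h+1)Q$. Join a root to every item with weight $Q$. Join items to portals with weight $X+\text{rank}$, and demands to portals with weight $X+Q-\text{threshold}$. The root has bound 0 and each demand has bound $2X+Q-1$. All other bounds are large enough to be vacuous.

A feasible tree of cost at most $hQ$ consists of the root and a set $J$ of at most $h$ items. A path from a demand through a portal to an item of $J$ meets the bound exactly when the rank is below the threshold. Every other path to the tree has length at least $\min\{2X+Q,3X\}$, which exceeds the bound. ∎

**Theorem 13.** *Unless FPT = W[1], the service-constrained tree problem has neither of the following, even for $c=d$ on bipartite graphs with a side of size $w$:*

1. *a $(2-\gamma)$-approximation with running time $f(w)|I|^{O(1)}$, for a fixed $\gamma\in(0,1)$;*
2. *a $\beta$-approximation with running time $2^{2^{o(w)}}|I|^{O(1)}$, for a fixed $\beta\ge1$.*

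*Proof of 1.* Let $H$ have vertex set $\{1,\dots,N\}$, and put $Q=N+1$. For $1\le i\le k$, item $(i,v)$ has rank $v$ at portal $p_i$ and rank $Q-v$ at portal $\bar p_i$. A demand with threshold $Q$ at $p_i$ forces $J$ to contain an item from list $i$.

For $i<j$ and equal or nonadjacent $u,v$, add a demand with thresholds $u,\,Q-u,\,v,\,Q-v$ at $p_i,\bar p_i,p_j,\bar p_j$. It is met exactly when $J$ contains an item of list $i$ other than $(i,u)$, or an item of list $j$ other than $(j,v)$.

A $k$-clique gives a solution with $k$ items. In a solution with at most $(2-\gamma)k$ items, at least $\gamma k$ lists contribute exactly one item, and these items form a clique. Apply Lemma 12 with $h=2k$, and then Theorem 11.

*Proof of 2.* Let $(H,k)$ be a CLIQUE instance with $k\ge3$, $N\ge4$ and at least one edge. Put $K=\binom k2$ and $h=\lceil\beta\rceil K$. The items are the tuples $(i,j,u,v)$ with $1\le i<j\le k$ and $uv\in E(H)$.

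**Short names.** Choose a prime $q\ge\max\{4h^3,N^{1/(2h)}\}$ within a constant factor of this bound. Assign distinct polynomials $\varphi_v$ of degree less than $2h$ over $\mathbb F_q$ to the vertices of $H$, and fix $4h^3$ evaluation points. Two of the polynomials agree on fewer than $2h$ points. Hence any set of at most $2h$ vertices receives distinct values at one of the fixed points.

At point $z$, an item has the *symbol*
$$\sigma_z(i,j,u,v)=(i,j,\varphi_u(z),\varphi_v(z)).$$
Symbols belong to an alphabet $\Sigma$ of size $Q=Kq^2$. Call $A\subseteq\Sigma$ *good* if there are $a_1,\dots,a_k\in\mathbb F_q$ with $(i,j,a_i,a_j)\in A$ for all $i<j$.

**Few orders.** We need linear orders of $\Sigma$ with the following property.

> (∗) Whenever $1\le|A|\le h$ and $\sigma\notin A$, some order puts $\sigma$ before all of $A$.

We recall the construction from [21]. Write the symbols as binary strings of length $\ell=\lceil\log_2Q\rceil$. There are at most $(2\ell)^h$ assignments to between 1 and $h$ positions, and a random string matches each with probability at least $2^{-h}$. A greedy search over all $2^\ell\le2Q$ strings therefore finds $O(h2^h\log(2\ell))$ strings that together match every such assignment.

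For each chosen string $y$, order the symbols $\sigma$ lexicographically by $\sigma\oplus y$. To check (∗), take for each member of $A$ the first position at which it differs from $\sigma$. A string $y$ that agrees with $\sigma$ on these positions puts $\sigma$ before all of $A$.

**The threshold system.** Create a portal for every evaluation point $z$ and every order. The rank of item $x$ at this portal is the position of $\sigma_z(x)$ in the order.

For every $z$ and every set $A$ with $1\le|A|\le h$ that is not good, create a demand. Its threshold at each portal of $z$ is the position of the first element of $A$ in that portal's order. By (∗), a set $J$ meets this demand exactly when $\sigma_z(J)\not\subseteq A$.

The $K$ items of a $k$-clique have a good symbol set at every point, so they meet all demands. Conversely, suppose $J$ meets all demands and $|J|\le h$. Demands exist, so $J$ is nonempty. Choose $z$ at which the at most $2h$ vertices occurring in $J$ have distinct values. The set $\sigma_z(J)$ is good, since otherwise $J$ would fail the demand for this very set. Each value $a_i$ then identifies a unique vertex occurring in $J$, and these $k$ vertices form a clique.

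By Lemma 12, a $\beta$-approximation decides the CLIQUE instance.

**Size.** There are at most $4h^3Q^h=4h^3K^hq^{2h}\le f(k)N$ demands, and the construction takes time $f(k)N^{O(1)}$. The small side has size
$$w\le F(k)\log_2\log_2N$$
for a computable function $F$. If $\omega(w)\ge F(k)$, then $2^{2^{w/\omega(w)}}\le N$. Otherwise $w$ is bounded by a computable function of $k$. In both cases we have solved CLIQUE in time $f(k)N^{O(1)}$, for a suitable $f$. ∎

Both parts are tight.

**Theorem 14.** *For every fixed $\eta>0$, the service-constrained tree problem with arbitrary $c$ and $d$ has a $(2+\eta)$-approximation with running time $2^{2^{O(w)}}|I|^{O(1)}$ on graphs of vertex cover number at most $w$.*

*Proof.* Compute a vertex cover $P$ of size at most $w$, and call the remaining vertices *outer*. After testing all single-vertex trees, we may assume that an optimal tree $T^*$ meets $P$. Guess $S=V(T^*)\cap P$ and a number $L$ with $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$.

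The *type* of an outer vertex records, for each $p\in P$, whether it has an edge of cost at most $L$ to $p$. If it does, the type also records that cost rounded up to a multiple of $\eta L/(12w)$. There are $O(w/\eta)^w$ types.

**Dominating pairs.** A pair of outer vertices $v',v''$, possibly equal, *dominates* $v$ if
$$\min\{d(v',p),d(v'',p)\}\le d(v,p)\qquad\text{for all }p\in P.$$
Put $m=2^{2^w}+1$. Apply the Erdős–Szekeres theorem [6] once for each $p\in P$. It shows that any $m$ outer vertices contain three whose distances to every $p$ form a monotone sequence. The first and last of them dominate the middle one.

By double counting, a set of $a\ge m$ outer vertices contains at least $\binom a3/\binom m3$ such triples. So some pair from the set dominates at least $a/m^3$ of its members. For $a<m$ this conclusion is trivial. A greedy procedure therefore finds $O(m^3\log n)$ pairs for each type, such that every outer vertex is dominated by a listed pair of its own type.

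**Guessing replacements.** Break distance ties by a fixed order on $V$, and let $x_p$ be the vertex of $T^*$ nearest to $p\in P$. Let $\mathcal X$ be the set of those $x_p$ that are outer. For each $x\in\mathcal X$, guess a listed pair $R(x)$ of its type that dominates it. Put
$$m_p=d\Bigl(p,\ S\cup\bigcup_{x\in\mathcal X}R(x)\Bigr)\le d(p,T^*).$$
Let $U$ consist of the outer vertices $u$ for which $d(u,p)+m_p>B_u$ for all $p\in P$. A shortest path from an outer vertex outside $T^*$ to $T^*$ passes through $P$. Hence $U\subseteq V(T^*)$.

If some $x_p$ lies in $U$ and $R(x_p)\ne\{x_p\}$, then $x_p$ can be identified as the vertex of $U$ nearest to $p$. Replace $R(x_p)$ by $\{x_p\}$, and recompute the numbers $m_p$ and the set $U$. The inequalities $m_p\le d(p,T^*)$ remain valid. After at most $w$ such steps, every $x\in\mathcal X\cap U$ has $R(x)=\{x\}$. The algorithm guesses each step among at most $w^2$ possibilities.

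Call an outer vertex of degree at least two in $T^*$ a *connector*. There are fewer than $w$ connectors. For each connector outside $\mathcal X$, guess its type and take an arbitrary vertex of that type as a substitute.

Let $V'$ consist of $S$, all sets $R(x)$, the substitutes and $U$. Every vertex is within its bound of $V'$. The algorithm returns the cheapest feasible minimum spanning tree of $G[V']$ over all guesses. The number of guesses is $2^{2^{O(w)}}|I|^{O(1)}$.

**Cost.** Give each outer vertex $v$ of $T^*$ at most two representatives. If $v\in\mathcal X$, they are the vertices of $R(v)$. Otherwise they are its substitute, if it is a connector, and $v$ itself, if $v\in U$.

Keep the edges of $T^*$ inside $S$, and join every representative of $v$ to the neighbors of $v$ in $T^*$. Every connector has a representative, so this gives a connected graph spanning $V'$. Each edge of $T^*$ is copied at most twice. Only copies of edges at connectors and at $\mathcal X$ can become more expensive, each by at most $\eta L/(12w)$. There are fewer than $3w$ such edges in $T^*$. The total cost is therefore at most
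$$2\,\mathrm{OPT}+6w\cdot\frac{\eta L}{12w}\le(2+\eta)\mathrm{OPT}.\qquad∎$$
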